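\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\tuple}[1]{\ensuremath{\langle #1\rangle}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ou}{\sqcup}
\newcommand{\e}{\sqcap}
\newcommand{\pf}{{\bullet}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\alc}{\ensuremath{\mathcal{ALC}}}
\newcommand{\alch}{\ensuremath{\mathcal{ALCH}}}
\newcommand{\alchb}{\ensuremath{\mathcal{ALCH}^{\bullet}}}
\newcommand{\ent}{\mathrel{|\!\!\!\approx}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\lk}{\mathrm{lk}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\nm}{\mathrm{nm}}
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Run}{\mathsf{Run}}
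\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}
\newcommand{\df}[1]{\underline{#1}}

\begin{document}

\title{Rational closure for a description logic with concept and role typicality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rational closure with concept and role typicality}
\institute{}
\maketitle

\begin{abstract}
This paper extends rational closure to \alchb, a description logic in which a typicality operator applies freely to concepts and to role names. We use ranked models over a countably infinite vocabulary. Models are compared by the ranks they give to all typicality-free concepts and roles, under any of the three orders known from propositional typicality logic. We give a terminating, sound and complete procedure for the resulting entailments and prove them \TwoExp-complete. The lower bound holds for every entailment relation that is closed under preferential consequence, adds no strict concept inclusions, and follows the least ranking when there is one. No such relation can therefore be computed in exponential time by polynomial-size calls to a classical or preferential reasoner. For knowledge bases and queries without nested typicality we locate the jump. The three entailments are \Exp-complete if typicality occurs in the knowledge base with one polarity only, or within at most one quantifier, and \TwoExp-complete with both polarities and two quantifiers.
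\end{abstract}

\section{Introduction}

Rational closure~\cite{LM92,Pearl90} is the usual baseline for reasoning with exceptions. It takes every situation to be as normal as the knowledge base allows. It was brought to description logics (DLs) by Casini and Straccia~\cite{CS10}, Giordano et al.~\cite{GGOP15} and Britz et al.~\cite{Britz21}. Later work includes Bonatti's extension to arbitrary underlying DLs~\cite{Bonatti19}, Pensel and Turhan's treatment of role successors~\cite{PT18}, and query answering in DL-Lite~\cite{CS26}. In these works the defeasible part of an ontology is a set of defeasible inclusions. Much of the appeal of the basic construction is that polynomially many classical entailment checks suffice to compute it.

Less is known when typicality is an operator that may occur anywhere. In the propositional case, Booth et al.~\cite{BCMV19} show that rational closure splits into three notions, called LM-, PT- and PT$'$-entailment. For DLs, the closest work is that of Giordano and Theseider Dupr\'e on a lightweight logic with non-nested typicality on concepts. They observe that the minimal canonical models used to characterise rational closure may fail to exist~\cite{GD18}, and they study a semantics that minimises the ranks of the finitely many concepts to which the operator is applied~\cite{GD16}.

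Varzinczak~\cite{Varzinczak18} introduced a DL with unrestricted typicality on both concepts and roles. Fernandes et al.~\cite{Source} propose a connection method for preferential entailment in this logic, \alchb. That entailment is monotonic. They present their method as a step towards stronger entailments such as rational closure, because the known algorithms for rational closure work by calling a monotonic reasoner. Two questions remain. Does \alchb\ have a decidable rational closure, and can it be computed in that way?

In this paper we answer both questions.
\begin{enumerate}
\item We lift the three entailments of Booth et al.\ to all of \alchb. They preserve consistency with respect to ranked models, are cumulative, add no strict concept inclusions, and agree with rational closure on conditional \alc\ TBoxes. They are \TwoExp-complete, and remain so with concept typicality alone or role typicality alone (Theorem~\ref{thm:main}).
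\item The lower bound does not depend on our definitions. It holds for every entailment relation that meets three postulates (Theorem~\ref{thm:lower}). For all of these, polynomial-size calls to a monotonic reasoner do not suffice, even with exponential time (Corollary~\ref{cor:oracle}).
\item In the absence of nested typicality, we determine exactly which restrictions on the polarity and quantifier depth of typicality allow our entailments to be reduced to classical reasoning in polynomial time (Theorem~\ref{thm:dichotomy}). All example knowledge bases in~\cite{Source} are on the easy side.
\end{enumerate}

The main difficulty is that two models have to be compared on infinitely many concepts. We show that this is a problem of the same kind as deciding conservative extensions. Two ideas come from the work of Ghilardi et al.~\cite{GLW06} on that problem: deriving pairs made of a type and a set of types, and describing a computation tree by a separating concept. Our proofs do not use the connection calculus of~\cite{Source}.

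\section{The defeasible DL \alchb}

We follow~\cite{Source,Varzinczak18}, except that the sets of concept, role and individual names are countably infinite. Minimisation will range over all concepts, and its outcome should not depend on how many unused names there are. Roles and concepts are given by
\[
R ::= r \mid \pf r \qquad\qquad D ::= A \mid \top \mid \neg D \mid D\e D \mid \exists R.D \mid \pf D .
\]
Iterating $\pf$ on a role has no effect, so we omit it. The symbols $\bot,\ou,\to,\forall$ are the usual abbreviations. A \emph{statement} is a concept inclusion $D\sub D'$, a role inclusion $R\sub R'$, or an assertion $D(a)$, $R(a,b)$ or $\neg R(a,b)$. A \emph{knowledge base} (KB) is a finite set of statements. The three kinds form its TBox, RBox and ABox.

An \emph{expression} is a concept or a role name. It is \emph{classical} if $\pf$ does not occur in it. A \emph{conditional} is a statement $\pf C\sub D$ with $C$ and $D$ classical.

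A \emph{bi-ordered interpretation} is a classical interpretation with a well-founded strict partial order on objects and another on pairs. It interprets $\pf X$ as the set of minimal elements of $X$. We write $\K\models\alpha$ (\emph{preferential entailment}) if every bi-ordered interpretation satisfying $\K$ satisfies $\alpha$. Rational closure is based on the case where the orders come from ranks.

\begin{definition}[Ranked interpretation]
A \df{ranked interpretation} $\OO$ is a classical interpretation $\tuple{\Delta^\OO,\cdot^\OO}$ with a function $\kappa$ that gives a natural number to each object and each pair of objects. For an expression $X$ we put
\[
\rk_\OO(X)=\min\{\kappa(z)\mid z\in X^\OO\},\qquad
(\pf X)^\OO=\{z\in X^\OO\mid \kappa(z)=\rk_\OO(X)\},
\]
where $\min\emptyset=\infty$.
\end{definition}

From now on, a \emph{model} of $\K$ is a ranked interpretation satisfying $\K$. We write $\K\models_r\alpha$ (\emph{ranked entailment}) if all models of $\K$ satisfy $\alpha$. Clearly $\K\models\alpha$ implies $\K\models_r\alpha$.

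\begin{definition}[Flatness, polarity, depth]
A statement or KB is \df{flat} if it applies $\pf$ only to classical expressions. An occurrence of $\pf$ is \df{negative} if it is under an odd number of negations, the left-hand side of $\sub$ counting as one, and \df{positive} otherwise. Its \df{depth} is the number of restrictions $\exists R.D$ that contain it, in $R$ or in $D$. The depth of a KB is the largest depth of an occurrence of $\pf$, or $0$ if there is none.
\end{definition}

Thus $A\sub\forall\pf r.\exists s.B$ has one occurrence of $\pf$, which is negative and has depth one. Depth places no bound on the classical parts of a KB.

\section{Rankings and entailment}

In propositional logic, ranking valuations amounts to ranking all formulae. The second view carries over to DLs.

\begin{definition}[Ranking]
The \df{ranking} $\rho_\OO$ of $\OO$ is the restriction of $\rk_\OO$ to classical expressions. A ranking of $\K$ is the ranking of a model of $\K$. The \df{layers} of a ranking $\rho$ are $L_i(\rho)=\{X\mid\rho(X)\le i\}$ for $i\in\mathbb N$, and $L_\omega(\rho)=\bigcup_i L_i(\rho)$.
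\end{definition}

We write $\le$ for the pointwise order. A ranking of $\K$ is \emph{least} if it is $\le$ all rankings of $\K$. The next three orders are those of Booth et al.~\cite{BCMV19}, read on expressions.

\begin{definition}[Minimal entailment]
For rankings $\rho$ and $\rho'$, let
\begin{itemize}
\item $\rho\prec_\PT\rho'$ if $\rho\le\rho'$ and $\rho\ne\rho'$;
\item $\rho\prec_\LM\rho'$ if, for some $i\in\mathbb N$, $L_i(\rho)\supsetneq L_i(\rho')$ and $L_j(\rho)=L_j(\rho')$ for all $j<i$;
\item $\rho\prec_{\PT'}\rho'$ if $L_\omega(\rho)\supsetneq L_\omega(\rho')$ or $\rho\prec_\PT\rho'$.
\end{itemize}
Let $\star\in\{\PT,\LM,\PT'\}$. A model of $\K$ is \df{$\star$-minimal} if its ranking is $\prec_\star$-minimal among the rankings of $\K$. We write $\K\ent_\star\alpha$ if every $\star$-minimal model of $\K$ satisfies $\alpha$.
\end{definition}

Each $\prec_\star$ is a strict partial order containing $\prec_\PT$. So a least ranking, when it exists, is the only $\prec_\star$-minimal one.

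\begin{example}[Inheritance between roles]
Let $\K$ consist of
\[
\begin{array}{c}
\mathsf{supervises}\sub\mathsf{worksWith},\qquad \mathsf{examines}\sub\mathsf{worksWith},\qquad \pf\mathsf{worksWith}\sub\mathsf{meets},\\[2pt]
\top\sub\forall\mathsf{meets}.\mathsf{Local}\e\forall\mathsf{examines}.\neg\mathsf{Local}.
\end{array}
\]
It has a least ranking (Lemma~\ref{lem:polarity}), in which $\mathsf{examines}$ has rank $1$ and the other roles have rank $0$. Hence $\K\ent_\star\pf\mathsf{supervises}\sub\mathsf{meets}$, which is not a ranked consequence. The exceptional role $\mathsf{examines}$ does not inherit this property.
\end{example}

\begin{example}[No least ranking]\label{ex:two}
Let $\K=\{\pf\top\sub E,\ A\sub\exists r.\pf B\}$. Some model gives $B$ rank $0$. Another has an instance of $A\e\forall r.\neg E$. No model does both, so $\K$ has no least ranking. Minimising only the ranks of $\top$ and $B$ would yield the new strict inclusion $A\sub\exists r.E$.

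Now add $A\sub\forall r.\neg E$ and $A'\sub B\e\pf\top$. Then $A$ and $A'$ are both satisfiable, but never in the same model. This KB has no canonical model in the sense of~\cite{GGOP15,GD18}.
\end{example}

\section{From rankings to profiles}

Fix a KB $\K$ and a statement $\alpha$. Let $\Gamma$ consist of $\top$ and all their subconcepts, and let $\Lambda$ be the set of their role names. Put
\[
\Pi=\{D\mid\pf D\in\Gamma\}\cup\Lambda,\qquad N=|\Gamma|+|\Lambda|,\qquad [N]=\{0,\dots,N\}.
\]

\begin{definition}[Profile]
A \df{profile} is a map $v:\Pi\to[N]\cup\{\infty\}$. A \df{$v$-model} is a model $\OO$ of $\K$ with ranks in $[N]$ such that $\rk_\OO(X)=v(X)$ for all $X\in\Pi$. The profile is \df{feasible} if a $v$-model exists.
\end{definition}

\begin{lemma}[Compression]\label{lem:compress}
For every model $\OO$ of $\K$ there are a profile $v$ and a $v$-model $\OO'$ such that $\rho_{\OO'}\le\rho_\OO$, and $\OO'$ satisfies $\alpha$ iff $\OO$ does.
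\end{lemma}

\begin{proof}
Let $V$ be the set of finite values $\rk_\OO(D)$ for concepts $D\in\Pi$. For an object $d$, put $\kappa'(d)=|\{i\in V\mid i<\kappa(d)\}|$. Then $\kappa'(d)\le\min(\kappa(d),N)$. If $j\in V$ and $\kappa(d)\ge j$, then $\kappa'(d)\ge|\{i\in V\mid i<j\}|$, with equality iff $\kappa(d)=j$. So $\kappa$ and $\kappa'$ select the same minimal elements of $D^\OO$ for each concept $D\in\Pi$.

Treat pairs in the same way, using the ranks of the names in $\Lambda$. The roles over $\Lambda$ keep their extensions, and by induction so do the concepts in $\Gamma$.
\qed\end{proof}

Once a profile is fixed, typicality can be read locally.

\begin{definition}[$v$-structure]
Given a ranked interpretation with ranks in $[N]$, its \df{$v$-reading} evaluates $\pf X$, for $X\in\Pi$, as the set of instances $z$ of $X$ with $\kappa(z)=v(X)$. The interpretation is a \df{$v$-structure} if, under this reading, it satisfies the TBox and RBox of $\K$, and $\kappa(z)\ge v(X)$ for all $X\in\Pi$ and all instances $z$ of $X$.
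\end{definition}

Suppose a $v$-structure \emph{attains} $v$, that is, each $X\in\Pi$ with $v(X)<\infty$ has an instance of rank $v(X)$. Then the $v$-reading and the ordinary one agree on $\Gamma$ and on roles over $\Lambda$, by induction on concepts. They also agree in every $v$-model. So the $v$-models are exactly the $v$-structures that attain $v$ and satisfy the ABox.

In a \emph{disjoint union} of ranked interpretations, ranks are kept, pairs across components have rank $0$ and lie in no role, and individual names are interpreted as in the first component. For feasible $v$ and classical $X$, define
\[
\rho_v(X)=\min\{\rho_\OO(X)\mid \OO\text{ is a $v$-structure}\}.
\]

\begin{lemma}\label{lem:union}
Let $v$ be feasible. Some $v$-model has ranking $\rho_v$. If some $v$-model violates $\alpha$, then one with ranking $\rho_v$ does. Moreover, $\rho_v(X)=v(X)$ for classical $X\in\Pi$, and $\rho_v(r)=0$ for role names $r\notin\Lambda$.
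\end{lemma}

\begin{proof}
Under the $v$-reading, concepts in $\Gamma$ and classical concepts are evaluated in a disjoint union component by component. Hence a disjoint union of $v$-structures is a $v$-structure.

Take a $v$-model as first component, and add for each classical $X$ a $v$-structure in which $X$ has rank $\rho_v(X)$. The union attains $v$, satisfies the ABox and has ranking $\rho_v$. It violates $\alpha$ if its first component does. As it is a $v$-model, $\rho_v(X)=v(X)$ for classical $X\in\Pi$. Finally, a pair across components can be put into any role name outside $\Lambda$.
\qed\end{proof}

\begin{proposition}\label{prop:finite}
Let $P=\{\rho_v\mid v\text{ feasible}\}$, a set of at most $(N+2)^N$ rankings.
\begin{enumerate}
\item The $\prec_\star$-minimal rankings of $\K$ are the $\prec_\star$-minimal elements of $P$. Every ranking of $\K$ is equal to one of them or $\prec_\star$-above one of them.
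\item $\K\ent_\star\alpha$ fails iff there is a feasible $v$ such that $\rho_v$ is $\prec_\star$-minimal in $P$ and some $v$-model violates $\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:union}, $P$ consists of rankings of $\K$. By Lemma~\ref{lem:compress}, every ranking of $\K$ is $\ge$ an element of $P$. Item~1 follows, since $P$ is finite and $\prec_\star$ is a strict partial order containing $\prec_\PT$.

Let $\OO$ be a $\star$-minimal model violating $\alpha$. Lemma~\ref{lem:compress} gives a $v$-model $\OO'$ violating $\alpha$ with $\rho_v\le\rho_{\OO'}\le\rho_\OO$, so $\rho_v=\rho_\OO$ by minimality. The converse direction of item~2 is Lemma~\ref{lem:union}.
\qed\end{proof}

The names of the postulates below are those of~\cite{BCMV19}.

\begin{corollary}\label{cor:postulates}
Each $\ent_\star$ has the following properties.
\begin{enumerate}
\item If $\K$ has a model, it has a $\star$-minimal one.
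\item \emph{Ampliativeness:} $\K\models_r\alpha$ implies $\K\ent_\star\alpha$.
\item \emph{Cumulativity:} if $\K\ent_\star\alpha$, then $\K$ and $\K\cup\{\alpha\}$ have the same $\star$-minimal models.
\item \emph{Strict Entailment:} for classical $C$ and $D$, $\K\ent_\star C\sub D$ iff $\K\models_r C\sub D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item~1 follows from Proposition~\ref{prop:finite}, and item~2 is immediate.

For item~3, the minimal models of $\K$ satisfy $\alpha$, so they are minimal models of $\K\cup\{\alpha\}$. By Proposition~\ref{prop:finite}, every other model of $\K\cup\{\alpha\}$ has its ranking strictly above the ranking of one of them.

For item~4, let $\OO$ be a model of $\K$ with an instance of $C\e\neg D$. Interpret an unused role name $q$ as the full relation, and shift the ranks of objects so that the smallest is $0$. Then $X=\exists q.(C\e\neg D)$ is in $L_0(\rho_\OO)$. Going down in $\prec_\PT$ or $\prec_\LM$ never shrinks $L_0$, and going down in $\prec_{\PT'}$ never shrinks $L_\omega$. So some $\star$-minimal model has an instance of $X$, and it violates $C\sub D$.
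\qed\end{proof}

\section{Mapping from profiles to types}

\begin{definition}[Types and links]
A \df{$v$-type} $t$ is a subset of $\Gamma$ together with a rank $k(t)\in[N]$ such that:
\begin{itemize}
\item $\top\in t$, and $t$ respects $\neg$ and $\e$ on $\Gamma$;
\item $D\in t$ implies $D'\in t$, for each concept inclusion $D\sub D'$ in $\K$;
\item for $\pf D\in\Gamma$, $D\in t$ implies $k(t)\ge v(D)$, and $\pf D\in t$ iff $D\in t$ and $k(t)=v(D)$.
\end{itemize}
Consider a pair $e=(\nm(e),k(e))$ with $\nm(e)\subseteq\Lambda$ and $k(e)\in[N]$. Write $r\in e$ if $r\in\nm(e)$, and $\pf r\in e$ if in addition $k(e)=v(r)$. The pair is a \df{$v$-link} if $k(e)\ge v(r)$ for all $r\in\nm(e)$, and $R\in e$ implies $R'\in e$ for each role inclusion $R\sub R'$ in $\K$.
\end{definition}

In a $v$-structure, each object $d$ has a $v$-type $\tp(d)$ and each pair has a $v$-link $\lk(d,d')$. The \emph{empty link} is $(\emptyset,0)$. Let $\ex(t)$ be the set of concepts of the form $\exists R.D$ in $t$, and let
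\[
\ex(e,t')=\{\exists R.D\in\Gamma\mid R\in e,\ D\in t'\}.
\]
In every $v$-structure, each object $d$ satisfies
\begin{equation}\label{eq:coherent}
\ex(\tp(d))=\bigcup_{d'}\ex(\lk(d,d'),\tp(d')).
\end{equation}

\begin{lemma}\label{lem:label}
Let the objects and pairs of a non-empty set be labelled with $v$-types and $v$-links so that \eqref{eq:coherent} holds. Read the ranks and the names in $\Gamma\cup\Lambda$ off the labels, and interpret the other names arbitrarily. The result is a $v$-structure whose types and links are the labels.
\end{lemma}

\begin{proof}
By induction on $D\in\Gamma$, an object is an instance of $D$ under the $v$-reading iff $D$ is in its label. The case $\exists R.D$ is \eqref{eq:coherent}. The other cases, and the conditions on $v$-structures, are part of the definition of types and links.
\qed\end{proof}

We shall use the following special case. Take $v$-structures with distinguished objects $d_j$ of type $t_j$, $v$-links $e_j$, and a $v$-type $t$ with $\ex(t)=\bigcup_j\ex(e_j,t_j)$. Add to the disjoint union a new \emph{root} of type $t$, joined to each $d_j$ by $e_j$. All other new pairs get the empty link. We call this \emph{grafting}. It yields a $v$-structure, and old objects satisfy the same classical concepts as before.

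Let $T_v$ be the set of $v$-types that occur in $v$-structures.

\begin{lemma}\label{lem:elim}
In exponential time one can compute $T_v$, decide whether $v$ is feasible, and decide whether some $v$-model violates $\alpha$.
\end{lemma}

\begin{proof}
We use type elimination~\cite{Pratt79}. Call $(t,e,t')$ \emph{compatible} if $\ex(e,t')\subseteq\ex(t)$. Starting with all $v$-types, repeatedly delete a type $t$ if some member of $\ex(t)$ is in no $\ex(e,t')$ with $(t,e,t')$ compatible and $t'$ not yet deleted. By \eqref{eq:coherent}, no member of $T_v$ is deleted.

Conversely, take any set of objects labelled with surviving types, with compatible links on its pairs. Keep adding fresh children to supply the missing members of $\ex(t)$. The limit satisfies \eqref{eq:coherent}, so Lemma~\ref{lem:label} applies. Hence the survivors form $T_v$. Also, the links occurring in $v$-structures are those in compatible triples over $T_v$. Call these links \emph{usable}.

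It follows that $v$ is feasible iff the following hold. The set $T_v$ is non-empty. Each finite $v(X)$ is the rank of a type in $T_v$, or of a usable link, containing $X$. The individual names of $\K$ and $\alpha$, possibly after identifying some, can be given types in $T_v$ and compatible links that satisfy the ABox. There are exponentially many such assignments.

If $\alpha$ is an assertion, it is violated by adding its negation to the ABox. If it is an inclusion, we ask in addition for a type in $T_v$, or a usable link, that contains its left-hand side and not its right-hand side.
\qed\end{proof}

The next lemma is needed only for Corollary~\ref{cor:oracle}. The sets $\beta(z)$ in its proof play the part of the modality used in~\cite{GGOP09}.

\begin{lemma}\label{lem:mono}
Ranked and preferential entailment in \alchb\ are in \Exp.
\end{lemma}

\begin{proof}
For ranked entailment, use Lemmas~\ref{lem:compress} and~\ref{lem:elim} and try all profiles.

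In a bi-ordered interpretation, let $z$ be an object or a pair. Let $\mu(z)$ be the set of $X\in\Pi$ containing $z$, and $\beta(z)$ the set of $X\in\Pi$ with an instance below $z$. Then $z$ is in $\pf X$ iff $X\in\mu(z)\setminus\beta(z)$. Well-foundedness and transitivity give:
\begin{quote}
$(*)$ for each $X\in\beta(z)$ there is $z'$ with $X\in\mu(z')\setminus\beta(z')$ and $\mu(z')\cup\beta(z')\subseteq\beta(z)$.
\end{quote}
Conversely, let sets $\beta(z)$ of concepts for objects, and of role names for pairs, satisfy $(*)$. Put $z'$ below an element $z$ of the same sort iff $\mu(z')\cup\beta(z')\subseteq\beta(z)$ and $\beta(z')\ne\beta(z)$. These orders are transitive and well-founded, and by $(*)$ they induce the given sets $\beta(z)$.

So we can repeat the proof of Lemma~\ref{lem:elim} with types and links carrying a set $\beta$ in place of a rank. The elimination now also deletes links that occur in no compatible triple of surviving types, and types and links that lack a surviving witness for $(*)$. In the interpretation built at the end we realise all survivors, so that $(*)$ holds.
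\qed\end{proof}

\section{Comparison calculus}\label{sec:calculus}

Fix feasible profiles $w$ and $v$. It remains to decide whether $L_i(\rho_w)\subseteq L_i(\rho_v)$. For role names this is settled by Lemma~\ref{lem:union}. For concepts we use a calculus.

\begin{definition}[Judgement]
A \df{judgement} is a pair $\tuple{s,S}$ with $s\in T_w$ and $S\subseteq T_v$. A classical concept $C$ \df{witnesses} it if $C$ has an instance of type $s$ in some $w$-structure, and every instance of $C$ in a $v$-structure has its type in $S$.
\end{definition}

Let $T_v[s]$ be the set of types in $T_v$ that contain the same classical members of $\Gamma$ as $s$. The rules are in Figure~\ref{fig:calculus}. An option may have fewer role names than $e_j$, because no classical concept can force two role names to hold of the same pair.

\begin{figure}[t]
\[
\textbf{\textit{Axiom (Ax)}}\ \ \frac{}{\tuple{s,T_v[s]}}
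\qquad\qquad
\textbf{\textit{Successor rule (Suc)}}\ \ \frac{\tuple{s_j,S_j}\quad(j\in J)}{\tuple{s,S}}
\]
In both rules $s\in T_w$. In Suc, $J$ is finite and possibly empty, each premise comes with a $w$-link $e_j$, and $\ex(s)=\bigcup_{j\in J}\ex(e_j,s_j)$.

\smallskip
A \emph{$j$-option} is a pair $(e,t')$ where $e$ is a $v$-link with $\nm(e)\subseteq\nm(e_j)$ and $t'\in S_j$. It \emph{fits} $t$ if $\ex(e,t')\subseteq\ex(t)$. The set $S$ consists of all $t\in T_v[s]$ such that:
\begin{description}
\item[(S0)] every $S_j$ is non-empty;
\item[(S1)] for all $j\in J$ and $r\in\nm(e_j)$, some $j$-option $(e,t')$ with $r\in e$ fits $t$;
\item[(S2)] each member of $\ex(t)$ is in $\ex(e,t')$ for some $j\in J$ and some $j$-option $(e,t')$ that fits $t$.
\end{description}
\caption{The calculus for comparing $\rho_w$ with $\rho_v$.}
\label{fig:calculus}
\end{figure}

\begin{lemma}[Soundness of the calculus]\label{lem:sound}
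Every derivable judgement has a witness.
\end{lemma}

\begin{proof}
We argue by induction on derivations. Let $\hat s$ be the conjunction of the classical members of $s$ and the negations of the other classical members of $\Gamma$. It witnesses the Axiom.

For Suc, let $C_j$ witness $\tuple{s_j,S_j}$. Choose a role name $q\notin\Lambda$ and distinct concept names $Y_j$ occurring neither in $\Gamma$ nor in any $C_i$. Put $C'_j=C_j\e Y_j\e\bigsqcap_{i\ne j}\neg Y_i$ and
\[
C=\hat s\ \e\ \bigsqcap_{j\in J}\Big(\exists q.C_j\e\bigsqcap_{r\in\nm(e_j)}\exists r.C'_j\Big)\ \e\ \bigsqcap_{r\in\Lambda}\forall r.\bigsqcup_{j:\,r\in\nm(e_j)}C'_j .
\]
For each $j$, take a $w$-structure with an instance $d_j$ of $C_j$ of type $s_j$. Graft these under a root of type $s$ with the links $e_j$. Make $Y_j$ true at $d_j$ only, and make each $d_j$ a $q$-successor of the root. The root is then an instance of $C$.

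Now let $d$ be an instance of $C$ in a $v$-structure, and let $t=\tp(d)$. The conjunct $\hat s$ gives $t\in T_v[s]$, and the conjuncts $\exists q.C_j$ give (S0).

Let $d'$ be an object such that $e=\lk(d,d')$ contains a role name. By the last conjunct, $d'$ satisfies some $C'_j$. This $j$ is unique because of the names $Y_i$. Applying the last conjunct to each $r\in\nm(e)$ therefore gives $\nm(e)\subseteq\nm(e_j)$. Since $\tp(d')\in S_j$, the pair $(e,\tp(d'))$ is a $j$-option, and it fits $t$ by \eqref{eq:coherent}. Now (S1) follows from the conjuncts $\exists r.C'_j$, and (S2) follows from \eqref{eq:coherent}. Hence $t\in S$.
\qed\end{proof}

Call two objects, possibly in different interpretations, \emph{$n$-equivalent} if they satisfy the same classical concepts with at most $n$ nested quantifiers.

\begin{lemma}[Completeness of the calculus]\label{lem:complete}
For each object $d$ of a $w$-structure and each $n$, there is a derivable judgement $\tuple{\tp(d),S_n(d)}$ such that every $t\in S_n(d)$ is the type, in some $v$-structure, of an object $n$-equivalent to $d$.
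\end{lemma}

\begin{proof}
For $n=0$ use the Axiom. Given $t\in T_v[\tp(d)]$, take an object of type $t$ in a $v$-structure, and change its concept names outside $\Gamma$ to those of $d$.

For the step, form the triple $(\lk(d,d'),\tp(d'),S_n(d'))$ for every object $d'$ of the $w$-structure. There are finitely many distinct triples $(e_j,s_j,S_j)$. By \eqref{eq:coherent}, Suc applies to them with $s=\tp(d)$. Let $\tuple{\tp(d),S_{n+1}(d)}$ be its conclusion.

Let $t\in S_{n+1}(d)$. Suppose $d'$ has triple $j$ and $t'\in S_j$. By induction, some $v$-structure has an object of type $t'$ that is $n$-equivalent to $d'$. Call it a \emph{$t'$-copy} of $d'$. We graft the following copies, each with its own structure, under a root of type $t$.
\begin{itemize}
\item For each $r\in\Lambda$ and each $r$-successor $d'$ of $d$, with triple $j$, take the $j$-option $(e,t')$ given by (S1). Attach a $t'$-copy of $d'$ by $e$.
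\item For each member of $\ex(t)$, take the $j$-option $(e,t')$ given by (S2) and any $d'$ with triple $j$. Attach a $t'$-copy of $d'$ by $e$.
\item For each role name $q\notin\Lambda$ and each $q$-successor $d'$ of $d$, take any $t'\in S_n(d')$, which exists by (S0). Attach a $t'$-copy of $d'$ by the empty link and make it a $q$-successor of the root.
\end{itemize}
All options used fit $t$, and those in the second item cover $\ex(t)$. So the grafting is allowed.

Give the root the concept names of $d$. This agrees with $t$ because $t\in T_v[\tp(d)]$. For every role name $r$, each $r$-successor of $d$ is $n$-equivalent to an $r$-successor of the root. The converse also holds, since $\nm(e)\subseteq\nm(e_j)$ for $j$-options. Hence the root is $(n+1)$-equivalent to $d$.
\qed\end{proof}

\begin{theorem}[Layer characterisation]\label{thm:layers}
For $i\in[N]$, the following are equivalent.
\begin{enumerate}
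\item Every concept in $L_i(\rho_w)$ is in $L_i(\rho_v)$.
\item For every derivable $\tuple{s,S}$ with $k(s)\le i$, there is $t\in S$ with $k(t)\le i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume item~1, and let $\tuple{s,S}$ be derivable with $k(s)\le i$. By Lemma~\ref{lem:sound} it has a witness $C$, and $\rho_w(C)\le i$. So $C$ has an instance of rank at most $i$ in a $v$-structure. Its type is in $S$.

Assume item~2, and let $d$ be an instance of $C$ of rank at most $i$ in a $w$-structure. Apply Lemma~\ref{lem:complete} with $n$ the quantifier depth of $C$. Some $t\in S_n(d)$ has $k(t)\le i$, and it is the type of an instance of $C$ in a $v$-structure. So $\rho_v(C)\le i$.
\qed\end{proof}

Let $m=(N+1)2^N$, which bounds the number of types and the number of links of any profile.

\begin{lemma}\label{lem:width}
For every derivable $\tuple{s,S}$, some $\tuple{s,S'}$ with $S'\subseteq S$ has a derivation in which each step has at most $N+m$ premises.
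\end{lemma}

\begin{proof}
We argue by induction on derivations. First replace the premises of the last step by those given by the induction hypothesis. Shrinking the sets $S_j$ can only shrink the conclusion.

Next keep, for each member of $\ex(s)$, one premise that supplies it. For each $t\in T_v[s]$ that fails (S0) or (S1), keep one premise that causes the failure. Drop the others. The rule still applies, and these failures persist. A failure of (S2) also persists when premises are dropped.
\qed\end{proof}

So item~2 of Theorem~\ref{thm:layers} need only be checked on such derivations. Since $L_i(\rho_v)=L_\omega(\rho_v)$ for $i\ge N$, the inclusions between layers with $i\in[N]$ determine all three orders on the rankings $\rho_v$. This gives Algorithm~\ref{alg:entails}.

\begin{algorithm}[ht]
\caption{Entails$(\K,\alpha,\star)$}\label{alg:entails}
$F\gets$ the set of feasible profiles\;
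\For{each $w,v\in F$}{
 derive all judgements obtainable with at most $N+m$ premises per step\;
 for each $i\in[N]$, decide $L_i(\rho_w)\subseteq L_i(\rho_v)$ by Lemma~\ref{lem:union} and Theorem~\ref{thm:layers}\;
}
\For{each $v\in F$ such that no $w\in F$ has $\rho_w\prec_\star\rho_v$}{
 \lIf{some $v$-model violates $\alpha$}{\KwRet{False}}
}
\KwRet{True}\;
\end{algorithm}

\begin{theorem}[Termination, soundness and completeness]\label{thm:upper}
Algorithm~\ref{alg:entails} stops in doubly exponential time. It returns True iff $\K\ent_\star\alpha$.
\end{theorem}

\begin{proof}
For each of the exponentially many pairs $w,v$ there are at most $m2^m$ judgements. There are at most $m(m^22^m+1)^{N+m}=2^{O(m^2)}$ instances of Suc with at most $N+m$ premises. So saturation takes time $2^{O(m^2)}$. Lemma~\ref{lem:elim} covers the other steps. Correctness follows from Proposition~\ref{prop:finite}, Theorem~\ref{thm:layers} and Lemma~\ref{lem:width}.
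\qed\end{proof}

\section{Example of derivation}

Take $\K=\{\pf\top\sub E,\ A\sub\exists r.\pf B\}$ from Example~\ref{ex:two}, with the query $\pf B\sub E$. Let $v$ give rank $0$ to $\top$, $B$ and $r$. Let $w$ be the same except that $w(B)=1$. Both profiles are feasible, and $v$ is pointwise smaller. Consider the $w$-types and the $w$-link
\[
s_1=(\{\top,B,\pf B\},1),\qquad s=(\{\top,E,A,\pf\top,\exists r.\pf B\},0),\qquad e_1=(\{r\},0).
\]
The Axiom gives $\tuple{s_1,T_v[s_1]}$. A type in $T_v[s_1]$ lacks $E$, so it has positive rank and lacks $\pf B$. Since $\ex(s)=\{\exists r.\pf B\}=\ex(e_1,s_1)$, we may apply Suc to this one premise. Every $t\in T_v[s]$ contains $\exists r.\pf B$, which no option supplies. So (S2) fails for all $t$, and we derive $\tuple{s,\emptyset}$.

The witness built in Lemma~\ref{lem:sound} implies $A\e\forall r.\neg E$. It has rank $0$ in $\rho_w$ and rank $\infty$ in $\rho_v$. Thus a smaller profile need not give a smaller ranking.

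\section{A lower bound for admissible entailment}

One might hope that some other definition of rational closure is cheaper. We show that this is impossible under three requirements.

\begin{definition}[Admissible entailment]
A relation $\ent$ between KBs and statements is \df{admissible} if the following hold for all $\K$ and all classical $C,D$.
\begin{description}
\item[(A1)] If $\K\ent\alpha$ and $\K\cup\{\alpha\}\models\alpha'$, then $\K\ent\alpha'$.
\item[(A2)] If $\K\ent C\sub\bot$, then $\K\models_r C\sub\bot$.
\item[(A3)] If $\K$ has a least ranking $\rho$ and $\rho(C)<\rho(C\e\neg D)$, then $\K\ent\pf C\sub D$.
\end{description}
\end{definition}

Condition (A1) follows from Ampliativeness and Cumulativity, and (A2) is one half of Strict Entailment. Condition (A3) is the defining feature of rational closure~\cite{LM92,Pearl90}, required only when there is no choice of ranking to make. All three relations $\ent_\star$ are admissible, by Corollary~\ref{cor:postulates} and the uniqueness of a least ranking among the minimal ones.

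\subsection{Encoding alternating computations}

Fix an alternating Turing machine $M$ that works in exponential space and has a \TwoExp-hard word problem~\cite{CKS81}. We may assume that all its computation paths are finite. We also assume that each configuration is existential, universal, accepting or rejecting, and that those of the first two kinds have exactly two successors, numbered $0$ and $1$.

On input $x$, configurations are words of a fixed exponential length over an alphabet $\Theta$ disjoint from $\{0,1\}$. The symbol at position $j$ of successor $b$ is determined by $b$ and the symbols at positions $j-1,j,j+1$.

A word over $\Sigma=\Theta\cup\{0,1\}$ is \emph{legal} if it is a prefix of some $c_0b_1c_1\cdots b_lc_l$, where $c_0$ is the initial configuration and $c_i$ is successor $b_i$ of $c_{i-1}$. There are finitely many legal words. A legal word $u$ has the following \emph{demands}, which are subsets of $\Sigma$.
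\begin{itemize}
\item If $u$ does not end with a complete configuration, its only demand is $\{a\}$, where $a$ is the unique symbol with $ua$ legal.
\item If $u$ ends with an existential configuration, its only demand is $\{0,1\}$.
\item If $u$ ends with a universal configuration, its demands are $\{0\}$ and $\{1\}$.
\item If $u$ ends with a rejecting configuration, its only demand is $\emptyset$.
\item If $u$ ends with an accepting configuration, it has no demand.
\end{itemize}
A non-empty prefix-closed set $U$ of legal words is \emph{closed} if, for all $u\in U$ and each demand $Z$ of $u$, there is $a\in Z$ with $ua\in U$. By the definition of acceptance, $M$ accepts $x$ iff a closed set exists.

There is a nondeterministic automaton whose possible outputs after reading a legal word $u$ are exactly the demands of $u$. It guesses a position $j$ at the start. It stores its current position, whether it is in the first configuration, the last machine state and last bit read, and the symbols at positions $j-1,j,j+1$ of the current and previous configurations. When the next position is $j$, it can output the correct next symbol. At the end of a configuration, it can output the demands given by the machine state. Its behaviour on illegal words is irrelevant.

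The states of this automaton are bit strings of polynomial length. Its initial states, transitions and outputs are recognised by circuits computable from $x$ in polynomial time. Represent a state by variables $Y_i$ and a next state by variables $Y'_i$. With a private auxiliary variable for each gate, we get polynomial-size Boolean concepts $\mathit{init}$, $\mathit{step}_a$ and $\mathit{out}_Z$. Each can be made true by a choice of its auxiliary variables iff the state is initial, has an $a$-transition to the next state, or can output $Z$, respectively.

Take one more variable $\Run$, a concept name $\Start$, and role names $r_a$ for $a\in\Sigma$. Write $Q$ for $\Run\e\neg\Start$, and define
\begin{align*}
\mathit{stop}&=\bigsqcup_{Z\subseteq\Sigma}\Big(\mathit{out}_Z\e\bigsqcap_{a\in Z}\forall r_a.\Start\Big),\\
\mathit{copy}_a&=\bigsqcap_i\Big(\big(Y'_i\to\forall r_a.(Q\to Y_i)\big)\e\big(\neg Y'_i\to\forall r_a.(Q\to\neg Y_i)\big)\Big),\\
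\mathit{move}&=\bigsqcup_{a\in\Sigma}\big(\mathit{step}_a\e\exists r_a.Q\e\mathit{copy}_a\big),\\
\Psi&=\big(\Start\to(\Run\e\mathit{init})\big)\e\big(\Run\to(\mathit{stop}\ou\mathit{move})\big).
\end{align*}
List all the variables as $X_1,\dots,X_n$. They range over sets of objects and are not part of the vocabulary.

\begin{lemma}\label{lem:atm}
\begin{enumerate}
\item If $M$ rejects $x$, then in every interpretation whose role edges form a forest, directed away from the roots, the variables can be chosen so that $\Psi$ holds everywhere.
\item If $M$ accepts $x$, there is a satisfiable classical concept $C_x$ over $\Start$ and the $r_a$ that has no instance whenever $\Psi$ holds everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, let $d$ be in $\Start$. Let $U_d$ be the set of legal words that label a path from $d$ whose other objects are outside $\Start$. This set is non-empty and prefix-closed, but it is not closed. So some $u\in U_d$ has a demand $Z$ with $ua\notin U_d$ for all $a\in Z$. Fix such a path for $u$. Each of these words $ua$ is legal, so the last object of the path satisfies $\forall r_a.\Start$ for all $a\in Z$.

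Write along the path a run of the automaton on $u$ that ends with output $Z$. Paths chosen for different $d$ are disjoint, since $d$ is the nearest $\Start$ object at or above any object of its path. Let $\Run$ be the union of these paths. Then $\mathit{stop}$ holds at the end of each path. At its other objects $\mathit{move}$ holds, because their only child in $Q$ is the next object of the path. Outside $\Run$, $\Psi$ holds whatever the other variables are.

For item~2, let $U$ be closed. For $u\in U$ define, from longer words to shorter ones,
\[
D_u=\bigsqcap_{a:\,ua\in U}\big(\exists r_a.\top\e\forall r_a.(\neg\Start\e D_{ua})\big)\ \e\bigsqcap_{a:\,ua\notin U}\forall r_a.\bot .
\]
The concept $C_x=\Start\e D_\varepsilon$ holds at the root of the tree $U$.

Suppose $\Psi$ holds everywhere. Consider an object in $\Run\e D_u$ that carries a state reachable by reading $u$. Every output of this state is a demand of $u$, and $U$ is closed, so $\mathit{stop}$ fails. Hence $\mathit{move}$ holds. This gives $ua\in U$ and an object in $\Run\e D_{ua}$ carrying a state reachable by reading $ua$. An instance of $C_x$ would start this process at $u=\varepsilon$, and it would never end. This is impossible because $U$ is finite.
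\qed\end{proof}

\subsection{Hiding the variables in the ranks}

\begin{theorem}[Lower bound]\label{thm:lower}
Every admissible entailment relation is \TwoExp-hard. This holds for a fixed conditional as query and flat TBoxes of depth two without role typicality.
\end{theorem}

\begin{proof}
Let $\Psi^\pf$ be $\Psi$ with each $X_j$ replaced by $\exists h_j.\pf\top$. Let $\K_x$ consist of
\begin{align}
\top&\sub\exists g.(B\e\neg E)\e\bigsqcap_{j\le n}\exists h_j.E, \label{ax:base}\\
\pf\top&\sub E, \label{ax:default}\\
\top&\sub\exists g.(\pf B\e\neg E)\ou\Psi^\pf. \label{ax:switch}
\end{align}
Let $\T_0$ consist of \eqref{ax:base} alone, and let $\alpha$ be $\pf B\sub E$. We show that $\K_x\ent\alpha$ iff $M$ rejects $x$. This suffices, as \TwoExp\ is closed under complement.

\paragraph{$M$ rejects $x$.} Define $\rho(C)=0$ if $C\e E$ is satisfiable w.r.t.\ $\T_0$. Otherwise let $\rho(C)=1$ if $C$ is satisfiable w.r.t.\ $\T_0$, and $\rho(C)=\infty$ if it is not. Let $\rho$ be $0$ on role names. Every model of $\K_x$ satisfies $\T_0$, and its objects of rank $0$ are in $E$. So every ranking of $\K_x$ is $\ge\rho$.

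For each classical concept satisfiable w.r.t.\ $\T_0$, take a classical tree model of $\T_0$ with that concept at the root. By unravelling, we may assume that each edge carries one role name. Form the disjoint union, and choose the variables by Lemma~\ref{lem:atm}(1). Give rank $0$ to all pairs, to the roots in $E$, and, for each $j$, to the objects in $E$ that are $h_j$-successors of an object in $X_j$. Give rank $1$ to all other objects.

Then $\pf\top$ is the set of objects of rank $0$, and \eqref{ax:default} holds. By \eqref{ax:base}, $\exists h_j.\pf\top$ has extension $X_j$, so \eqref{ax:switch} holds. The roots and edges show that this model has ranking $\rho$. Hence $\rho$ is the least ranking of $\K_x$. Since $\rho(B)=0<\rho(B\e\neg E)$, (A3) gives $\K_x\ent\alpha$.

\paragraph{$M$ accepts $x$.} Under $\alpha$, the first disjunct of \eqref{ax:switch} is empty. So $\K_x\cup\{\alpha\}\models C_x\sub\bot$ by Lemma~\ref{lem:atm}(2). If $\K_x\ent\alpha$, then (A1) and (A2) give $\K_x\models_r C_x\sub\bot$. We show that this is false.

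Take a classical interpretation with an instance of $C_x$. Add an object $d_0$ in $E\e\neg B$ as an $h_j$-successor of every object, for all $j$. Add an object in $B\e\neg E$ as a $g$-successor of every object. Give $d_0$ rank $0$ and everything else rank $1$. Then $\pf B$ coincides with $B$, and we have a model of $\K_x$ with an instance of $C_x$.
\qed\end{proof}

\begin{corollary}\label{cor:oracle}
No admissible entailment relation can be decided by an exponential-time algorithm that makes calls of polynomial size to a reasoner for classical \alch\ entailment, or for ranked or preferential \alchb\ entailment.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:mono} the relation would be in \Exp. This contradicts Theorem~\ref{thm:lower} and the time hierarchy theorem.
\qed\end{proof}

\begin{theorem}[Complexity]\label{thm:main}
For each $\star$, deciding $\K\ent_\star\alpha$ in \alchb\ is \TwoExp-complete. Hardness holds for flat inputs of depth two, with typicality on concepts only or on roles only. Deciding whether a KB has a least ranking is also \TwoExp-complete.
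\end{theorem}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give completeness, with concept typicality only.

\paragraph{Least rankings.} By Lemmas~\ref{lem:compress} and~\ref{lem:union}, a least ranking exists iff some $\rho_v$ is $\le$ all the others. Algorithm~\ref{alg:entails} computes this information.

If $M$ rejects $x$, then $\K_x$ has a least ranking. Suppose $M$ accepts $x$. We saw a model of $\K_x$ with an instance of $C_x$. There is also a model in which $B$ has rank $0$. It has empty $\Start$, an object of rank $0$ in $B\e E$, and two objects of rank $1$ that serve as the successors required by \eqref{ax:base}. All variables are then empty, so $\Psi^\pf$ holds. But a model in which $B$ has rank $0$ satisfies $\alpha$, and so has no instance of $C_x$. Hence no ranking is least.

\paragraph{Role typicality only.} Let $\T'_0$ consist of $g\sub p$ and $\top\sub\exists g.G\e\bigsqcap_j\exists h_j.\top$. Let $\K'_x$ extend it by
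\[
\top\sub\forall\pf p.\neg G,\qquad \top\sub\exists\pf g.G\ou\Psi',
\]
where $\Psi'$ is $\Psi$ with each $X_j$ replaced by $\exists\pf h_j.\top$. The query is $\pf g\sub\pf p$.

Suppose $M$ rejects $x$. Build the forest as before, for $\T'_0$. Each edge carries one role name, except that $g$-edges also carry $p$. Choose the variables as in the proof of Lemma~\ref{lem:atm}(1). We can make them all non-empty, since $\Run$ contains $\Start$ and the others are unconstrained at a root outside $\Start$. Give rank $1$ to the $p$-edges ending in $G$ and to the $h_j$-edges leaving an object outside $X_j$. Give rank $0$ to everything else.

All role names now have rank $0$, and $\exists\pf h_j.\top$ has extension $X_j$. So this is a model of $\K'_x$. Its ranking is least, because every concept satisfiable w.r.t.\ $\T'_0$ has rank $0$ too. All models with this ranking satisfy the query.

Suppose $M$ accepts $x$. Together with the query, $\K'_x$ preferentially entails $C_x\sub\bot$. Now extend an interpretation with an instance of $C_x$ so that it satisfies $\T'_0$ and has a $p$-edge that is not a $g$-edge and ends outside $G$. Give this edge rank $0$ and everything else rank $1$. Then $\pf g$ coincides with $g$, and we have a model of $\K'_x$. By (A1) and (A2), the query is not entailed.
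\qed\end{proof}

\section{When classical reasoning is enough}

The KBs $\K_x$ use both polarities and depth two. We show that, for flat inputs, both features are needed.

\begin{lemma}\label{lem:polarity}
Let $\K$ be flat and have a model. If all occurrences of $\pf$ in $\K$ have the same polarity, then $\K$ has a least ranking.
\end{lemma}

\begin{proof}
It suffices to show that, for any countable non-empty family of models, some model has a ranking $\le$ all of theirs. We can then choose, for each classical expression, a model that minimises its rank.

Suppose all occurrences are negative. In the disjoint union of the family, a typical instance of a classical expression is also typical in its own component. Shrinking the extensions of negative occurrences preserves the statements of $\K$, so the union is a model.

Suppose all occurrences are positive. Resetting all ranks to $0$ enlarges each $\pf X$ to $X$, so it preserves $\K$. A disjoint union of models with all ranks $0$ is again a model.
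\qed\end{proof}

In particular, consider an \alc\ TBox of classical inclusions and conditionals that has a model. Its least ranking is that of the rank-preserving union of its countable models. This union is the semantic definition of rational closure given by Britz et al.~\cite{Britz21}. So, for such TBoxes and conditional queries, all three relations $\ent_\star$ coincide with rational closure.

At depth one a least ranking need not exist (Example~\ref{ex:two}), and the calculus is needed. The point of the next proof is that a flat KB sees only one bit of the rank of an object, and one bit of the rank of a pair.

\begin{lemma}\label{lem:depthone}
Let $\K$ be flat of depth at most one, and let $\alpha$ be flat. For feasible $w,v$ and $i\in[N]$, one can decide $L_i(\rho_w)\subseteq L_i(\rho_v)$ in exponential time.
\end{lemma}

\begin{proof}
The notion of $v$-structure depends only on $\K$, $\Pi$ and $N$. So we may run the calculus with $\Gamma$ cut down to $\top$, the subconcepts of $\K$, and the subconcepts of the concepts $\pf C$ with $C\in\Pi$. In every $\exists R.D\in\Gamma$, the filler $D$ is now a Boolean combination of classical concepts and concepts $\pf C$ with $C$ classical.

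\paragraph{Two faces.} Call $\{\pf C\mid\pf C\in t\}$ the \emph{face} of a $v$-type $t$. The types in $T_v[s]$ have at most two faces. Indeed, let $l$ be the largest $v(C)$ with $\pf C\in\Gamma$ and $C\in s$. If there is no such $C$, all faces are empty. Otherwise $k(t)\ge l$. The face is empty if $k(t)>l$, and it is determined by $s$ if $k(t)=l$.

For $t'\in T_v[s_j]$, the set $\ex(e,t')$ depends only on $s_j$, the face of $t'$ and the roles in $e$. So the conclusion of Suc depends on a premise $\tuple{s_j,S_j}$ only through its link, $s_j$, and the set of faces occurring in $S_j$. Call the last two the \emph{summary} of the judgement. Derivable judgements have at most $4m$ summaries.

\paragraph{Two links.} Fix $r\in\Lambda$, and let $e$ be a $v$-link containing $r$, of rank $k$. Let $Z$ be the least set of names that contains $r$ and, whenever $R\sub R'$ is in $\K$ and $R\in(Z,k)$, contains the name underlying $R'$. Then $Z\subseteq\nm(e)$. The pair $e_r=(Z,k)$ is a $v$-link, since any condition on $k$ that it requires already holds in $e$.

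As $e$ varies, the set of roles in $e_r$ takes at most two values. To see this, let $Z_0$ be the closure of $\{r\}$ under just the inclusions whose left-hand side is a role name. Let $l$ be the maximum of $v$ on $Z_0$. Then $k\ge l$. If $k>l$, no name in $Z_0$ is typical at rank $k$, so the roles in $e_r$ are exactly the names in $Z_0$. If $k=l$, then $e_r$ is determined.

\paragraph{Few premises.} In an instance of Suc, fix $j$ and $r\in\nm(e_j)$. If $(e,t')$ is a $j$-option with $r\in e$, then so is $(e_r,t')$, and $\ex(e_r,t')\subseteq\ex(e,t')$. Let $\mathcal W_{j,r}$ be the family of all these sets $\ex(e_r,t')$. It has at most four members.

A type $t$ fails (S1) at $(j,r)$ iff $\ex(t)$ contains no member of $\mathcal W_{j,r}$ as a subset. This holds iff $\ex(t)$ is disjoint from some $H\subseteq\Gamma$ with $|H|\le4$ that meets every member of $\mathcal W_{j,r}$. Call any $H\subseteq\Gamma$ with $|H|\le 4$ that meets every member of $\mathcal W_{j,r}$, for some $r\in\nm(e_j)$, an \emph{obstruction} of premise $j$.

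There are at most $(N+1)^4$ possible obstructions. Keep one premise for each obstruction that occurs, one with $S_j=\emptyset$ if there is one, and one for each member of $\ex(s)$. All failures of (S0), (S1) and (S2) persist. As in Lemma~\ref{lem:width}, derivations with at most $(N+1)^4+N+1$ premises per step therefore suffice.

Up to summaries of premises, there are only exponentially many such rule instances. We compute the derivable summaries in at most $4m$ rounds. We then list all conclusions obtainable from them and from the Axiom, and apply Theorem~\ref{thm:layers}.
\qed\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a non-empty set of permitted polarities and a depth bound in $\mathbb N\cup\{\infty\}$. Consider flat KBs obeying these restrictions, and flat queries. For each $\star$, deciding $\K\ent_\star\alpha$ is
\begin{enumerate}
\item \Exp-complete, if only one polarity is permitted or the bound is at most one;
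\item \TwoExp-complete otherwise.
\end{enumerate}
It reduces in polynomial time to classical \alch\ entailment exactly in the first case.
\end{theorem}

\begin{proof}
The second case is Theorem~\ref{thm:main}. For depth at most one, use Lemma~\ref{lem:depthone} in Algorithm~\ref{alg:entails}.

Suppose only one polarity is permitted. If no profile is feasible, everything is entailed. Otherwise $\K$ has a least ranking by Lemma~\ref{lem:polarity}, and it is some $\rho_v$ by Proposition~\ref{prop:finite}. All members of $\Pi$ are classical, so each feasible $w$ is the restriction of $\rho_w$ to $\Pi$. Hence $v$ is the pointwise least feasible profile, and no other profile has a minimal ranking. By Lemma~\ref{lem:elim}, we can find $v$ and test for a $v$-model violating $\alpha$ in exponential time.

On classical KBs and classical concept inclusions, $\ent_\star$ is classical entailment by Corollary~\ref{cor:postulates}. That problem is \Exp-hard~\cite{Schild91} and in \Exp\ (Lemma~\ref{lem:mono}). This gives the lower bound in the first case and, with the time hierarchy theorem, the last claim.
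\qed\end{proof}

\section{Concluding remarks}

We have extended rational closure to the whole of \alchb, in each of the three forms known from the propositional case, and shown all three to be \TwoExp-complete. Computing it through polynomial-size calls to a monotonic reasoner is possible for the flat fragments in the first case of Theorem~\ref{thm:dichotomy}. For the full language, an exponential-time algorithm of that kind must give up one of (A1)--(A3). The reason is that presuming one default can make some very large classical concept unsatisfiable, and an admissible entailment has to detect this.

Several questions are outside our results. For nested typicality of depth at most one we have only the general upper bound. Our entailments minimise the ranks of concepts and roles, and do not go on to presume named individuals~\cite{GGOP15} or role successors~\cite{PT18} typical. The reduction to profiles relies on disjoint unions, so nominals will need a different idea. Finally, it would be interesting to know whether the comparison calculus has a goal-directed version in the style of the connection method.

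\end{document}
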